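# Approximating the Efficient Set in Hausdorff Distance: NP-Hardness for Three Linear Criteria and a Dichotomy for Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who faces conflicting criteria needs a finite picture of the whole efficient set. We study when such a picture, accurate to $\varepsilon$ in the Hausdorff distance of the maximum norm, can be computed in polynomial time. The criteria are convex quadratic functions on a rational polytope, their number is fixed, and their values are scaled into $[0,1]$. For three linear criteria the task is NP-hard for every $\varepsilon<1/2$, even with totally unimodular constraints, while $\varepsilon=1/2$ is trivial. If all criteria but at most one are strongly convex, it can be solved in time polynomial in the input length, $1/\varepsilon$, and a condition number. Unless P = NP, these problems and the bicriteria problems are the only tractable combinations of convex and strongly convex criteria. For three criteria, each linear or strongly convex, we give algorithms whose running time is, up to such polynomial factors, linear in the number of breakpoints of the linear bicriteria subproblems. Under the strong exponential time hypothesis this exponent cannot be lowered.

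## 1 Introduction

Problems with several convex quadratic criteria arise in portfolio selection, in the control of power plants, and in many design tasks. Their efficient points are mutually incomparable, so the natural output of an algorithm is a finite set that depicts all of them. Such a set should meet two demands: every efficient point should be close to a reported point, and every reported point should be close to an efficient one. In other words, the Hausdorff distance should be small. We ask what it costs to guarantee this.

Global representations of the efficient set were advocated by Benson and Sayın [4] and by Das and Dennis [10]. Sayın [23] formalized the first demand as the coverage error. Her procedure for linear problems [24] works on efficient faces and solves mixed-integer programs. Shao and Ehrgott [26] use linear programs, but their coverage guarantee needs a width assumption on the efficient set. Fliege and Heseler [13] observed that the methods of their time lacked a worst-case analysis. They estimated the cost of interior-point warm starts between neighboring weighted sums, and they outlined a recursion from $p-1$ to $p$ criteria. They also questioned the efficiency of methods that compute all optimal bases, such as that of Berkelaar et al. [5].

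Two related tasks are known to be tractable. A single weighted sum can be minimized in polynomial time [19], and for separable criteria even with an operation count depending only on the constraint matrix [9]. For a fixed number of linear criteria, a set that approximately *dominates* every feasible point can be computed in polynomial time [21]. Such a set may, however, be far from large parts of the efficient set. The hardness results of Boehmer and Wittmann [6] concern a different task, the best selection of a prescribed number of points from an explicit list.

We prove the following for a fixed number of criteria on a rational polytope, with values scaled into $[0,1]$.

1. For three linear criteria it is NP-hard to tell whether the efficient set is close to a fixed curve or to a fixed surface (Theorem 3.3). Hence no nontrivial Hausdorff accuracy can be guaranteed in polynomial time unless P = NP, and computing the nadir point is NP-hard. The constraints are totally unimodular, and the condition numbers of [13] are polynomially bounded.
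2. If all criteria but at most one are strongly convex, a Hausdorff approximation can be computed in time polynomial in the input length, $1/\varepsilon$, and a condition number $K$. Apart from bicriteria problems, every other combination of convex and strongly convex criteria is NP-hard, already for $K=2$ (Theorem 4.7).
3. If each criterion is linear or strongly convex, it suffices to solve the *proper linear subproblems* exactly. For three criteria the resulting running time is linear in the number of their extreme points, up to a factor polynomial in the quantities just named. Under the strong exponential time hypothesis the exponent is optimal (Theorem 4.8).

Thus, if accuracy is measured in the Hausdorff distance, the step from two to three criteria cannot in general be made efficiently unless P = NP. The lower bounds are worst-case statements about exact rational data.

Several earlier ideas enter the proofs. Carstensen [8] showed that parametric minimum cut problems can have exponentially many breakpoints. Hiding an NP-hard problem in a long parametric path appears in Disser and Skutella [11] and, for bilevel programs, in Sugishita and Carvalho [27]. The doubling of Boolean variables used below is familiar from roof duality [15]. Subproblems with fewer criteria were used by Lowe et al. [20] to describe weakly efficient solutions, and by Ehrgott and Tenfelde-Podehl [12] to compute nadir points.

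Section 2 defines the task and collects standard facts. Section 3 constructs the hard problems. Section 4 develops the algorithms and combines them with the lower bounds. Section 5 applies both to portfolio optimization.

## 2 Convex Quadratic Multiobjective Problems

### 2.1 The Problem

Let $G=\{x\in\mathbb R^n\mid Ax\le b\}$ be nonempty and bounded, and let
$$f_i(x)=\tfrac12x^TQ_ix+c_i^Tx+c_{i0},\qquad i=1,\dots,p,$$
with positive semidefinite $Q_i$. We call $f_i$ *linear* if $Q_i=0$. The data are rational, with encoding length $L$. The number $p\ge2$ is fixed, and the degrees of polynomial bounds may depend on it. We write $f=(f_1,\dots,f_p)^T$, and $e$ denotes a vector of ones.

A point $y\in f(G)$ is *efficient* if no $y'\in f(G)$ satisfies $y'\le y$ and $y'\ne y$. The set of these points is $E$. A vector $x\in G$ with $f(x)\in E$ is an *efficient solution*. The *nadir point* has the coordinates $\sup_{y\in E}y_i$.

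Whenever we speak of accuracy, the problem is assumed to be *normalized*, that is, $f(G)\subseteq[0,1]^p$. In the image space, $d_H$ denotes the Hausdorff distance for the maximum norm.

**Definition 2.1** An *$\varepsilon$-approximation* is a finite set $Y\subset\mathbb R^p$ with $d_H(Y,E)\le\varepsilon$. An *$\varepsilon$-representation* is a finite set $X$ of efficient solutions with $d_H(f(X),E)\le\varepsilon$.

The center of the unit cube is a $\frac12$-approximation, and any single efficient solution is a $1$-representation. We classify problems by the number of strongly convex criteria.

**Definition 2.2** Let $\ell+q=p$. A problem has *type $(\ell,q)$ with condition number $K\ge1$* if, for some $\Lambda>0$,
$$\|\nabla f_i(x)\|_2\le\Lambda\quad(x\in G,\ 1\le i\le p),\qquad Q_i\succeq\frac{\Lambda^2}{K}I\quad(\ell<i\le p).$$
The numbers $\Lambda$ and $K$ are part of the input.

The first $\ell$ criteria need no curvature, and every problem has type $(p,0)$ with $K=1$.

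### 2.2 Scalarization

Let $Z_p=\{z\in\mathbb R^p\mid z\ge0,\ e^Tz=1\}$. We use four standard facts.

**(S1)** Every point of $f(G)$ lies componentwise above an efficient point. A minimizer of $z^Tf$ with $z\in Z_p$ is efficient if $z>0$ or if it is unique. Conversely, every efficient solution minimizes $z^Tf$ for some $z\in Z_p$. The images of the minimizers with $z>0$ are dense in $E$ [2]. All this holds on any compact convex feasible set.

**(S2)** If all criteria are linear, $E$ is the union of the bounded faces of $f(G)+\mathbb R^p_+$, and so it is closed. We call the vertices of this polyhedron the *extreme points* of the problem. Each is the image of a vertex of $G$ that minimizes $z^Tf$ for some $z>0$.

The extreme points can be listed in time polynomial in $L$ and their number (cf. [7]). One keeps a list $V$ of them and, for the normal $z$ of each facet of $\operatorname{conv}V+\mathbb R^p_+$, minimizes $(z^Tf,f_1,\dots,f_p)$ lexicographically. This confirms the facet or finds a new extreme point. For $p=2$, a constant number of linear programs per extreme point suffices [1].

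**(S3)** A convex quadratic program with rational data can be solved exactly in polynomial time [19].

**(S4)** For a rational matrix $B$ there is a number $H$ such that
$$\operatorname{dist}_2\bigl(x,\{x'\mid Bx'\le r\}\bigr)\le H\,\|(Bx-r)_+\|_\infty$$
for all $x$ and all real $r$ for which the set is nonempty [17]. One can take $\log H$ to be a fixed polynomial in the encoding length of $B$ (cf. [25, Chapter 10]).

The bicriteria case is folklore. We include it for completeness.

**Proposition 2.3** For $p=2$, an $\varepsilon$-approximation can be computed in time polynomial in $L$ and $1/\varepsilon$.

**Proof:** If $x^*$ minimizes $f_i$ on $G$, the set of all minimizers is
$$\{x\in G\mid Q_ix=Q_ix^*,\ c_i^Tx=c_i^Tx^*\}.\tag{1}$$
So (S3) yields the two lexicographic minima of $f(G)$. The set $E$ is the arc between them on the boundary of the convex set $f(G)+\mathbb R^2_+$.

The boundary point with $y_1-y_2=\tau$ is $(t(\tau)+\tau,\,t(\tau))$, where $t(\tau)=\min_G\max\{f_1-\tau,f_2\}$. Since $t(\tau)$ is nonincreasing and $t(\tau)+\tau$ is nondecreasing, this point is $1$-Lipschitz in $\tau$. The arc corresponds to a known subinterval of $[-1,1]$. It remains to compute $O(1/\varepsilon)$ values of $t$ to accuracy $\varepsilon/2$ by the ellipsoid method [14]. □

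## 3 Hard Problems with Three Criteria

We first build a linear bicriteria problem whose efficient solutions run through all truth assignments of a formula and evaluate the formula on each. A third criterion then makes the result visible.

### 3.1 The Construction

An *order polytope* is a subset of $[0,1]^n$ defined by inequalities of the form $x_i\le x_j$. Its constraint matrix is totally unimodular, so its vertices are 0/1 vectors.

Let $\varphi$ be a formula in conjunctive normal form with $k$ Boolean variables and $M\ge1$ clauses, and let $T\ge1$ be an integer. The order polytope $G_\varphi$ has the following coordinates:

- $u_i$ and $v_i$ for $i=1,\dots,k$, standing for the $i$th Boolean variable and its negation;
- $w_{ij}$ for $i\ne j$, with $w_{ij}\le u_i$ and $w_{ij}\le v_j$;
- $\xi_r$ for each clause $r$, at least as large as the coordinate of each literal in that clause;
- $o_1,\dots,o_T$, each at most as large as every $\xi_r$.

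Put
$$\bar o=\frac1T\sum_{t}o_t,\qquad g=2\sum_r\xi_r-\bar o.$$
Then $0\le g\le2M$ on $G_\varphi$. Define
$$\mu=2^{-k-1},\quad\rho=2^{k+2},\quad W_i=(2M+1)\rho^{k+1-i},\quad J_{ij}=J_{ji}=2^{-j}W_i\ \ (j<i).$$
For $\lambda\in[0,1]$ consider the linear function
$$h_\lambda=\sum_{i\ne j}J_{ij}(u_i-w_{ij})+\sum_iW_i(2^{-i}-\lambda)(u_i+1-v_i)+g.$$
Note that $h_\lambda=(1-\lambda)h_0+\lambda h_1$. Our first two criteria are $h_0$ and $h_1$.

With a vertex of $G_\varphi$ we associate the 0/1 vectors $\alpha=u$ and $\beta=e-v$. Since $w_{ij}\le u_iv_j$ at a vertex,
$$h_\lambda\ge H_\lambda(\alpha,\beta)+g,\tag{2}$$
with equality exactly if $w_{ij}=u_iv_j$ for all $i\ne j$. Here
$$H_\lambda(\alpha,\beta)=\sum_{j<i}J_{ij}(\alpha_i\beta_j+\alpha_j\beta_i)+\sum_iW_i(2^{-i}-\lambda)(\alpha_i+\beta_i).\tag{3}$$

### 3.2 The Bicriteria Problem

Let $\theta_i(\alpha)=\sum_{j<i}2^{-j}\alpha_j+2^{-i}$. We say that $(\alpha,\beta)$ *follows* $\lambda$ if, for every $i$,
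$$\theta_i(\beta)\le\lambda-\mu\ \Rightarrow\ \alpha_i=1,\qquad\theta_i(\beta)\ge\lambda+\mu\ \Rightarrow\ \alpha_i=0,\tag{4}$$
and the same holds with $\alpha$ and $\beta$ exchanged. Up to the tolerance $\mu$, this is the rule that produces the binary digits of $\lambda$.

**Lemma 3.1** If the pair of a vertex $x$ does not follow $\lambda$, then $h_\lambda(x)\ge\min_{G_\varphi}h_\lambda+1$.

**Proof:** The function $H_\lambda$ is symmetric in $\alpha$ and $\beta$, so we may assume that $\alpha_i$ violates (4). The coefficient of $\alpha_i$ in (3) is
$$W_i(\theta_i(\beta)-\lambda)+2^{-i}\sum_{j>i}W_j\beta_j.$$
The second term lies between $0$ and $W_i/\rho=\mu W_i/2$. Flipping $\alpha_i$ therefore lowers $H_\lambda$ by at least $\mu W_i/2\ge2M+1$.

Complete the new pair to a vertex with $w_{ij}=u_iv_j$, all $\xi_r=1$, and $o=0$. This vertex has $g=2M$ and equality in (2). Since $g(x)\ge0$, the claim follows. □

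**Lemma 3.2**

(a) Let $a\in\{0,1\}^k$ satisfy $\varphi$, and put $\lambda_a=\sum_j2^{-j}a_j+\mu\in(0,1)$. Then $h_{\lambda_a}$ has a unique minimizer $x^a$ on $G_\varphi$. It has $\bar o(x^a)=1$, and
$$h_{\lambda_a}(x)\ge h_{\lambda_a}(x^a)+1-\bar o(x)\qquad(x\in G_\varphi).$$

(b) If $\varphi$ is unsatisfiable, then for every $x\in G_\varphi$ there is an $x'\in G_\varphi$ with $\bar o(x')=0$ and
$$h_i(x')\le h_i(x)-\bar o(x),\qquad i=0,1.$$

(c) The problem with criteria $h_0,h_1$ has fewer than $2^{k+1}$ extreme points.

**Proof:** (a) We have $\theta_i(a)\le\lambda_a-\mu$ if $a_i=1$, and $\theta_i(a)\ge\lambda_a+\mu$ if $a_i=0$. By induction on $i$, the only pair that follows $\lambda_a$ is $(a,a)$. By Lemma 3.1, vertices with another pair exceed the minimum by at least $1$.

At a vertex with pair $(a,a)$, every clause contains a true literal, so all $\xi_r=1$. By (2), its value is at least $H_{\lambda_a}(a,a)+2M-\bar o$. Hence the only optimal vertex has $w_{ij}=u_iv_j$ and $\bar o=1$. The stated inequality holds at all vertices, and therefore on $G_\varphi$.

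(b) By taking convex combinations, it suffices to treat a vertex $x$. Replace $(\alpha,\beta)$ by $(\min\{\alpha,\beta\},\max\{\alpha,\beta\})$, taken componentwise, and reset $w_{ij}=u_iv_j$. No $u_i$ or $v_i$ increases, so the old values of $\xi$ and $o$ remain feasible.

The sums $\alpha_i+\beta_i$ are unchanged. By the rearrangement inequality, no term $\alpha_i\beta_j+\alpha_j\beta_i$ increases. So by (2) and (3), neither $h_0$ nor $h_1$ increases.

Now $u_i+v_i\le1$ for all $i$, so the literals with value $1$ form a partial truth assignment. As $\varphi$ is unsatisfiable, some clause $r$ contains none of them. If $\bar o(x)=0$, we are done. Otherwise $\xi_r=1$, and we set $\xi_r=0$ and $o=0$. This is feasible and changes $g$ by $-2+\bar o(x)\le-\bar o(x)$.

(c) By (S2) and Lemma 3.1, every extreme point comes from a vertex whose pair follows some $\lambda$. Suppose that $\alpha\neq\beta$, and let $i$ be the first index where they differ, say $\alpha_i=0$ and $\beta_i=1$. By (4), the number $\theta=\theta_i(\alpha)=\theta_i(\beta)$ satisfies $|\theta-\lambda|<\mu$. For $j>i$ we obtain
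$$\theta_j(\beta)\ge\theta+2^{-j}>\lambda+\mu,\qquad\theta_j(\alpha)\le\theta-2^{-j}<\lambda-\mu,$$
so $\alpha_j=0$ and $\beta_j=1$.

In every case, then, $\alpha+\beta$ is a word over $\{0,2\}$ followed by ones. There are fewer than $2^{k+1}$ such vectors. Each determines $h_0-h_1=\sum_iW_i(\alpha_i+\beta_i)$, and this difference is injective on the efficient set of a bicriteria problem. □

Let $\bar h_0,\bar h_1$ arise from $h_0,h_1$ by multiplying both by the same small positive factor and adding constants, so that their values on $G_\varphi$ lie in $[0,1]$. This does not change the minimizers of any weighted sum.

### 3.3 The Third Criterion

Let $\gamma(t)=(t^2,(1-t)^2)$ and $\Gamma=\gamma([0,1])$.

**Theorem 3.3** Given $\varphi$ and $\delta>0$, one can construct, in time polynomial in the size of $\varphi$ and in $1/\delta$, a normalized problem with three linear criteria on an order polytope with the following properties.

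(a) If $\varphi$ is unsatisfiable, then $y_3=0$ on $E$, and $d_H(E,\Gamma\times\{0\})\le\delta$.

(b) If $\varphi$ is satisfiable, then $y_3=1$ for some $y\in E$, and $d_H(E,\Gamma\times[0,1])\le\delta$.

**Proof:** We may assume $\delta\le1$. Let $R$ be the smallest power of two with $R\ge5/\delta$. Put $\log_2R$ unused Boolean variables in front of those of $\varphi$. If $\varphi$ is satisfiable, every point of $[0,1]$ is then within $1/R$ of some $\lambda_a$ with $a$ satisfying.

Take $T=1$ and $G=[0,1]^R\times G_\varphi$. For $s\in[0,1]^R$ let
$$P_1(s)=\frac1{R^2}\sum_{r=1}^R(2r-1)s_r,\qquad P_2(s)=\frac1{R^2}\sum_{r=1}^R(2R-2r+1)(1-s_r).$$
The criteria are
$$f_1=\Bigl(1-\frac1R\Bigr)P_1(s)+\frac{\bar h_0(x)}R,\qquad f_2=\Bigl(1-\frac1R\Bigr)P_2(s)+\frac{\bar h_1(x)}R,\qquad f_3=\bar o(x).$$
All three take values in $[0,1]$.

Among the vectors $s$ with mean $t$, both $P_1$ and $P_2$ are minimized by the vector $s^t$ that fills the coordinates from left to right. The curve $t\mapsto P(s^t)$ is the piecewise linear interpolant of $\gamma$ at the multiples of $1/R$, and it is within $1/R$ of $\gamma$. An efficient solution $(s,x)$ must have $P(s)=P(s^t)$. Hence
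$$\|(f_1,f_2)(s,x)-\gamma(t)\|_\infty\le2/R.\tag{5}$$

For $\lambda\in(0,1)$ let $F_\lambda=(1-\lambda)f_1+\lambda f_2$. The coefficient of $s_r$ in $F_\lambda$ is a positive multiple of $2r-1-2R\lambda$. So if $s$ is optimal for $F_\lambda$, its mean is within $1/(2R)$ of $\lambda$. Since $\gamma$ is $2$-Lipschitz, an efficient solution with such an $s$ satisfies
$$\|(f_1,f_2)(s,x)-\gamma(\lambda)\|_\infty\le3/R.\tag{6}$$

Suppose that $\varphi$ is unsatisfiable. By Lemma 3.2(b), every solution with $\bar o>0$ is dominated. Thus $y_3=0$ on $E$, and (5) places $E$ near $\Gamma\times\{0\}$. Conversely, for each $\lambda\in(0,1)$, a minimizer of $F_\lambda+f_3$ is efficient and satisfies (6). This proves (a).

Suppose that $a$ satisfies $\varphi$. Fix $\eta\in[0,1]$ and minimize $F_{\lambda_a}$ subject to $f_3\le\eta$. Every minimizer $(s,x)$ has $f_3=\eta$. Otherwise a short step from $x$ towards $x^a$ would be feasible and, by Lemma 3.2(a), strictly better.

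These minimizers are efficient. Indeed, a solution that is at least as good in all three criteria is again a minimizer. So it has $f_3=\eta$, and since $0<\lambda_a<1$, it has the same values of $f_1$ and $f_2$.

By (6), $E$ contains a point with $y_3=\eta$ within $3/R$ of $(\gamma(\lambda_a),\eta)$. Every point of $\Gamma\times[0,1]$ is therefore within $5/R$ of $E$. Together with (5), this proves (b). □

**Corollary 3.4** For normalized problems with three linear criteria on an order polytope, each of the following is NP-hard:

- computing an $\varepsilon$-approximation, for any fixed $\varepsilon<1/2$;
- computing an $\varepsilon$-representation, for any fixed $\varepsilon<1$;
- deciding whether the third coordinate of the nadir point is $0$ or $1$.

**Proof:** The formula is satisfiable exactly if the approximation contains a point with $y_3>1/2$. It is satisfiable exactly if the representation contains a solution with $f_3>0$. The last claim is immediate. □

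Both thresholds are sharp, by the remark after Definition 2.1.

These problems are well conditioned in the sense of [13]. Introduce slack variables for the $m$ inequalities other than nonnegativity. The resulting matrix $\bar A$ is totally unimodular. For linear criteria, the quantity $\chi(\bar A)$ of [13] is at most the largest norm of an inverse basis matrix [3], and hence at most $m$.

Moreover, $G$ contains a cube of side $1/3$: let $w$ range over $[0,\frac13]$, $\xi$ over $[\frac23,1]$, and all other coordinates over $[\frac13,\frac23]$. So the cost vectors have $1$-norm at most $3$, and at the center of the cube all variables and slacks are at least $1/6$. The smallest singular value of $\bar A$ is at least $1$, so strict primal feasibility survives data perturbations of size $1/\operatorname{poly}(n)$. Summing the rows of $\bar A$, with weight $m$ on the upper bounds and weight $1$ on the others, gives a vector $\ge e$. Its positivity also survives, and it implies strict dual feasibility. Thus the condition number $C(d)$ of [13] is polynomial in $n$ for every weight vector.

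A strongly convex third criterion does not remove the difficulty.

**Theorem 3.5** Fix $\delta\in(0,1/2)$. Consider normalized problems of type $(2,1)$ with $K=2$ on an order polytope, with $f_1,f_2$ linear and $f_3(x)=\|x\|_2^2/n$. It is NP-hard to distinguish the case that $y_3\le\delta$ on $E$ from the case that $y_3\ge1-\delta$ for some $y\in E$.

**Proof:** Let $n_0$ be the number of coordinates of $G_\varphi$ other than the $o_t$. Choose $T$ so that $n=n_0+T$ is the smallest square with $n\ge n_0/\delta$. Take $f_1=\bar h_0$ and $f_2=\bar h_1$, scaled so that their gradients have norm at most $\Lambda=2/\sqrt n$. The gradient of $f_3$ obeys the same bound, and $Q_3=(\Lambda^2/2)I$.

If $a$ satisfies $\varphi$, then $x^a$ is efficient by (S1), and $f_3(x^a)\ge T/n\ge1-\delta$. If $\varphi$ is unsatisfiable and $x$ is efficient, take $x'$ from Lemma 3.2(b). Since $x'$ does not dominate $x$, we have $f_3(x)\le f_3(x')\le n_0/n\le\delta$. □

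## 4 Approximation Algorithms

The hard problems contain two linear criteria whose trade-off curve has very many breakpoints. We now show that, for linear and strongly convex criteria, large linear subproblems are the only obstacle besides conditioning.

Let $N$ be the largest number of extreme points of a subproblem formed by a nonempty *proper* subset of the criteria, all of them linear. If there is no such subproblem, put $N=1$.

### 4.1 Stability of the Scalar Problems

For a vector $h$ consisting of some of the criteria, put $G(u)=\{x\in G\mid h(x)\le u\}$. These sets can change very quickly with $u$, so we discretize the levels geometrically in barycentric coordinates.

Let $S$ be a rational matrix with $\|S(x-x')\|_2\le1$ for all $x,x'\in G$. Let $d_S$ be the Hausdorff distance for this seminorm.

**Lemma 4.1** Let $h$ be linear. Let $u^1,\dots,u^r$, $r\le p$, be rational vectors with entries in $[0,1]$ and $G(u^j)\ne\emptyset$, and let $\Delta$ be their convex hull. Given $\eta\in(0,1)$, one can compute, in time polynomial in $1/\eta$ and the encoding length of these data, a finite set $\mathcal N\subseteq\Delta$ with the following property. Every $u\in\Delta$ is joined to a point of $\mathcal N$ by a continuous path $u(s)$ in $\Delta$ along which
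$$d_S\bigl(G(u(s)),G(u)\bigr)\le2\eta.$$

**Proof:** For $\theta\in Z_r$ write $u_\theta=\sum_j\theta_ju^j$. By convexity, $G(u_\theta)\ne\emptyset$. By (S4), we can choose $\zeta=(1+\eta)^{-D}<1/r$, with $D$ polynomially bounded, such that $d_S(G(u),G(u'))\le\eta$ whenever $u,u'\in\Delta$ and $\|u-u'\|_\infty\le r\zeta$.

Take all nonzero vectors in $\mathbb R^r$ with entries in $\{0\}\cup\{(1+\eta)^{-j}\mid0\le j\le D\}$, and normalize them to sum $1$. Let $\mathcal N$ consist of the corresponding points $u_\theta$.

Let $u=u_\theta$. First move the mass of all entries of $\theta$ that are smaller than $\zeta$ to a largest entry, along a straight line. Call the result $\hat\theta$. On the way, the level changes by at most $r\zeta$, so the set changes by at most $\eta$.

Next round the positive entries of $\hat\theta$ down to the grid and normalize, obtaining $\theta'$. Every $\theta''$ on the segment from $\hat\theta$ to $\theta'$ satisfies
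$$\hat\theta/(1+\eta)\le\theta''\le(1+\eta)\hat\theta.$$
In particular, $\theta''=(1-\eta)\hat\theta+\eta\omega$ for some $\omega\in Z_r$. Given $x\in G(u_{\hat\theta})$, choose $x'\in G(u_\omega)$. Then $(1-\eta)x+\eta x'$ lies in $G(u_{\theta''})$ and is within $\eta$ of $x$ in the seminorm. The same argument applies with $\hat\theta$ and $\theta''$ exchanged. So along this segment the set changes by at most a further $\eta$. □

For the rest of this subsection and in the next, let the problem have type $(\ell,q)$ with $q\ge1$. After scaling $x$ we may assume $\Lambda=1$. Then $G$ has diameter at most $2K$, because
$$\|x-x'\|_2/K\le\|\nabla f_p(x)-\nabla f_p(x')\|_2\le2.$$
Put $h=(f_1,\dots,f_\ell)$ and $g_z=\sum_{j=1}^qz_jf_{\ell+j}$ for $z\in Z_q$.

**Lemma 4.2**

(a) The minimizer of $g_z$ on a nonempty set $G(u)$ is efficient. Every efficient solution $x$ minimizes some $g_z$ on $G(h(x))$.

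(b) Let $C\subseteq G$ be compact and convex, and let $F$ be the sum of $g_z$ and a convex quadratic function. If $x$ minimizes $F$ on $C$ and $x'$ minimizes $F+\psi$ on $C$, where $\psi$ is $\eta$-Lipschitz, then $\|x-x'\|_2\le2K\eta$.

(c) If compact convex sets $C,C'\subseteq G$ have Euclidean Hausdorff distance at most $\eta$, the minimizers $x,x'$ of $g_z$ on them satisfy $\|x-x'\|_2\le\eta+2\sqrt{K\eta}$.

**Proof:** (a) A solution that dominated the minimizer would be another minimizer on $G(u)$, contradicting strong convexity. An efficient $x$ is efficient for the last $q$ criteria on $G(h(x))$, so (S1) applies.

(b) By strong convexity,
$$\frac{\|x-x'\|_2^2}{2K}\le F(x')-F(x)\le\psi(x)-\psi(x')\le\eta\|x-x'\|_2.$$

(c) Since $g_z$ is $1$-Lipschitz, the two minimal values differ by at most $\eta$. Choose $\tilde x\in C'$ within $\eta$ of $x$. Then $g_z(\tilde x)\le g_z(x')+2\eta$, and strong convexity gives $\|\tilde x-x'\|_2^2\le4K\eta$. □

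### 4.2 Strongly Convex Criteria

Let $\varepsilon\le1$ and $\eta=(\varepsilon/(10K))^2$. Let $\tilde Z\subset Z_q$ be a rational grid of polynomial size that comes within $\eta$ of every point of $Z_q$ in the $1$-norm.

**Theorem 4.3** For problems of type $(\ell,q)$ with $\ell\le1$, an $\varepsilon$-representation $X$ can be computed in time polynomial in $L$, $K$, and $1/\varepsilon$. Moreover, every efficient solution is within Euclidean distance $\varepsilon/\Lambda$ of $X$.

**Proof:** If $\ell=0$, put $h=0$. Let $x^*$ minimize $h$ on $G$, and let $G^*$ be the set (1) of all its minimizers. Write $Q,c$ for the data of $h$. In
$$h(x)-h(x^*)=\nabla h(x^*)^T(x-x^*)+\tfrac12(x-x^*)^TQ(x-x^*),$$
both terms are nonnegative on $G$. So if $x\in G$ and $h(x)\le h(x^*)+\zeta$ with $\zeta\le1$, then
$$\|Q(x-x^*)\|_2\le\sqrt{2\|Q\|_2\zeta},\qquad|c^T(x-x^*)|\le\zeta+\|x^*\|_2\sqrt{2\|Q\|_2\zeta}.$$
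By (S4), $x$ is within $2^{\operatorname{poly}(L)}\sqrt\zeta$ of $G^*$. Choose $\zeta$, of polynomial encoding length, so that this bound is at most $\eta$.

Let $x(\lambda,z)$ minimize $g_z+\lambda h$ on $G$, and let $x(\infty,z)$ minimize $g_z$ on $G^*$. Let $\bar\lambda$ be the first number of the form $\eta(1+\eta)^j$ that is at least $2K/\zeta$. We compute $x(\lambda,z)$ for all $z\in\tilde Z$ and
$$\lambda\in\{0,\ \eta,\ \eta(1+\eta),\ \dots,\ \bar\lambda\}.$$
These are polynomially many quadratic programs, and their solutions are efficient by (S1).

Let $x$ be efficient. By Lemma 4.2(a), it minimizes some $g_z$ on $G(h(x))$. If $x\in G^*$, then $x=x(\infty,z)$. Otherwise Slater's condition gives $x=x(\lambda,z)$ for some finite $\lambda\ge0$. We round $\lambda$ as follows.

- If $\lambda<\eta$, replace it by $0$. By Lemma 4.2(b), the solution moves by at most $2K\eta$.
- If $\eta\le\lambda\le\bar\lambda$, round it up to the next grid value $\lambda'$. The new solution minimizes $(\lambda/\lambda')g_z+\lambda h$. By Lemma 4.2(b), it moves by at most $2K\eta$.
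- If $\lambda>\bar\lambda$, including $\lambda=\infty$, replace it by $\bar\lambda$. For every finite $\lambda'\ge\bar\lambda$, comparison with $x^*$ gives $h(x(\lambda',z))-h(x^*)\le2K/\lambda'\le\zeta$. So $x(\lambda',z)$ minimizes $g_z$ on a sublevel set of $h$ within Hausdorff distance $\eta$ of $G^*$. By Lemma 4.2(c), it is within $\eta+2\sqrt{K\eta}$ of $x(\infty,z)$. The solution therefore moves by at most twice this amount.

Rounding $z$ to $\tilde Z$ costs another $2K\eta$, by Lemma 4.2(b). The total is at most $8K\sqrt\eta\le\varepsilon$. Since all criteria are $1$-Lipschitz, both claims follow. □

If the first $\ell\ge1$ criteria are linear, we prescribe their levels instead of their weights.

> **Algorithm I: Linear and strongly convex criteria**
>
> **Initialization:** List the extreme points of the subproblem $h$. Let $V$ consist of all vectors obtained from them by replacing an arbitrary subset of the coordinates by $1$.
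>
> **Loop:** For each set of at most $\ell+1$ points of $V$, compute the set $\mathcal N$ of Lemma 4.1 with $S=I/(2K)$. For each $u\in\mathcal N$ and $z\in\tilde Z$, output the minimizer of $g_z$ on $G(u)$.
>
> If $\ell=2$, use only the simplices of a triangulation of $\operatorname{conv}V$.

**Theorem 4.4** Let the problem have type $(\ell,q)$ with $\ell,q\ge1$, and let its first $\ell$ criteria be linear. Algorithm I computes an $\varepsilon$-representation in time polynomial in $N$, $L$, $K$, and $1/\varepsilon$. For $\ell\le2$, the time is $N\cdot\operatorname{poly}(L,K,1/\varepsilon)$.

**Proof:** The outputs are efficient by Lemma 4.2(a). Let $x$ be efficient, so that it minimizes some $g_z$ on $G(u)$ with $u=h(x)$.

There is a convex combination of extreme points $u^j$ with $\sum_j\theta_ju^j\le u\le e$. Hence $u$ lies in the same convex combination of the boxes $[u^j,e]$, whose corners belong to $V$. Thus $u\in\operatorname{conv}V$, and by Carathéodory's theorem $u$ lies in the convex hull of one of the sets considered.

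Lemma 4.1 provides a computed level $u'$ such that $G(u')$ and $G(u)$ have Euclidean Hausdorff distance at most $4K\eta$. By Lemma 4.2(b) and (c), some output is within
$$2K\eta+4K\eta+4K\sqrt\eta\le10K\sqrt\eta=\varepsilon$$
of $x$. The time bounds follow from (S2), (S3), and $|V|\le2^\ell N$. In the plane, a triangulation has $O(N)$ simplices. □

### 4.3 Linear Criteria

Now let all criteria be linear, with cost matrix $C$. Lemma 4.2(a) is no longer available, since a scalarization may produce a point that is only weakly efficient. We will show that where this happens, a nearby efficient point is efficient for a larger subproblem.

For $I\subseteq\{1,\dots,p\}$, let $E_I$ be the efficient set of the subproblem $f_I$. For a proper subset $I$ with complement $J$, take $h=f_I$ and define
$$t(u,v)=\min_{x\in G(u)}\max_{j\in J}\,(f_j(x)-v_j),\qquad y(u,v)=\bigl(u,\ v+t(u,v)e\bigr)\in\mathbb R^I\times\mathbb R^J.$$
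For $I=\emptyset$, the only level is the empty vector. It belongs to $E_\emptyset$, and $G(u)=G$. By (S4), $t$ is continuous wherever $G(u)\ne\emptyset$.

> **Algorithm II: Linear criteria**
>
> **Initialization:** Put $\eta=\varepsilon/(3p^2)$ and $S=C/p$. List the extreme points of all proper subproblems.
>
> **Levels:** For each nonempty proper $I$ and each set of at most $|I|$ extreme points of $E_I$, compute the set $\mathcal N$ of Lemma 4.1. If $|I|=2$, use only single points and adjacent pairs. For $I=\emptyset$, use the empty level.
>
> **Loop:** For each such level $u$ and each $v$ in an $\eta$-grid of $[0,1]^J$, output a minimizer of $e^Tf(x)$ subject to $x\in G$ and $f(x)\le y(u,v)$.

**Theorem 4.5** For $p$ linear criteria, Algorithm II computes an $\varepsilon$-representation in time polynomial in $N$, $L$, and $1/\varepsilon$. For $p=3$, the time is $N\cdot\operatorname{poly}(L,1/\varepsilon)$.

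**Proof:** The time bounds follow from (S2) and Lemma 4.1. Every output is efficient, and if $y(u,v)\in E$, the corresponding output has the image $y(u,v)$.

Let $y\in E$, and let $I$ be a proper subset with $y_I\in E_I$. We claim that there is a point $y^\circ\in E$ within $3p\eta$ of $y$ such that either $y^\circ$ is the image of an output, or $y^\circ_{I'}\in E_{I'}$ for some proper subset $I'\supsetneq I$. Starting from $I=\emptyset$ and applying this claim at most $p$ times proves the theorem.

The point $y_I$ lies in a bounded face of dimension less than $|I|$, unless $I=\emptyset$. So it is a convex combination of one of the sets of extreme points considered, all taken from that face. Lemma 4.1 gives a path $u(s)$, $0\le s\le1$, from $y_I$ to a computed level. This path stays in the face and hence in $E_I$. For $I=\emptyset$ the path is constant.

Let $v(s)$ run along a straight line from $y_J$ to a nearest grid point, and put $y(s)=y(u(s),v(s))$. Since $y$ is efficient, $t(y_I,y_J)=0$, and so $y(0)=y$.

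The sets $f(G(u(s)))$ and $f(G(y_I))$ have Hausdorff distance at most $2p\eta$. Hence $|t(u(s),v(s))|\le\eta+2p\eta$. Since $u(s)\in E_I$, the map $f_I$ equals $u(s)$ on all of $G(u(s))$, so also $\|u(s)-y_I\|_\infty\le2p\eta$. Therefore
$$\|y(s)-y\|_\infty\le(2p+2)\eta\le3p\eta\qquad(0\le s\le1).$$

If $y(1)\in E$, take $y^\circ=y(1)$. Otherwise let $s^\circ<1$ be the largest $s$ with $y(s)\in E$, which exists because $E$ is closed. Put $y^\circ=y(s^\circ)$.

Let $s>s^\circ$. By linear programming duality there is a probability vector $z$ on $J$ with
$$z^Tf_J(x)\ge z^Ty_J(s)\qquad\text{for all }x\in G(u(s)).\tag{7}$$
Put $I'=I\cup\operatorname{supp}z$. By the definition of $y(s)$, some $x\in G$ satisfies $f_{I'}(x)\le y_{I'}(s)$. For every such $x$, equality holds on $I$ because $u(s)\in E_I$, and on $\operatorname{supp}z$ by (7). Thus $y_{I'}(s)\in E_{I'}$. Since $y(s)\notin E$, the set $I'$ is proper.

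One and the same $I'$ occurs along a sequence $s\downarrow s^\circ$. As $E_{I'}$ is closed, $y^\circ_{I'}\in E_{I'}$. This proves the claim. □

The long cost coefficients in Section 3 are therefore essential, unless P = NP. Suppose $G$ has 0/1 vertices and each cost vector is a multiple of an integer vector with polynomially bounded entries. Then $N$ is polynomial, and Algorithm II runs in polynomial time.

### 4.4 Complexity Estimates

We first show that nothing harder than NP is involved.

**Proposition 4.6** For a fixed number of convex quadratic criteria, deciding whether $E$ meets a given open rational box is in NP.

**Proof:** By (S1), $E$ meets the box exactly if the image of a minimizer of $z^Tf$ with $z>0$ lies in it. On the polytope of these minimizers, a positive combination of the convex functions $f_i$ is constant. So each $f_i$ is affine there. By Carathéodory's theorem, it suffices to consider convex combinations of $p+1$ vertices of this polytope.

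Let $x$ be such a vertex, and let $D$ be its set of active rows. Consider the pointed polyhedron of all $(x',\nu)$ with
$$\sum_iz_i(Q_ix'+c_i)+A^T\nu=0,\quad Ax'\le b,\quad A_Dx'=b_D,\quad\nu\ge0,\quad\nu_j=0\ \ (j\notin D).$$
Every such $x'$ is a minimizer, so the points with $x'=x$ form a nonempty face. A vertex of this face solves a nonsingular square subsystem. By Cramer's rule, it is given by rational functions of $z$. These have polynomial degree and coefficient length, and they can be computed by interpolation.

A certificate consists of $p+1$ sets $D$, each with a square subsystem. To check it, we ask for $z>0$ and convex coefficients such that the subsystems are nonsingular, their solutions satisfy the displayed constraints, and the image of the combination lies in the box. This is an existential sentence in $2p+1$ real variables, with polynomially many polynomials of polynomial degree and coefficient length. For a fixed number of variables, such sentences are decidable in polynomial time [22]. □

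**Theorem 4.7** Fix $\ell,q\ge0$ with $p=\ell+q\ge2$, and consider normalized problems of type $(\ell,q)$.

(a) If $\ell\le1$ or $p=2$, an $\varepsilon$-approximation can be computed in time polynomial in $L$, $K$, and $1/\varepsilon$.

(b) If $\ell\ge2$ and $p\ge3$, such an algorithm exists if and only if P = NP. The task is NP-hard already for $K=2$ and any fixed $\varepsilon<1/2$.

**Proof:** Part (a) is Proposition 2.3 together with Theorem 4.3.

For the hardness in (b), use Corollary 3.4 if $q=0$, and Theorem 3.5 with $\delta<\frac12-\varepsilon$ if $q\ge1$. Repeating criteria does not change the efficient solutions, and it produces the required type.

If P = NP, apply Proposition 4.6 to the open cubes of radius $\varepsilon$ centered at the points of $\varepsilon\mathbb Z^p\cap[0,1+\varepsilon]^p$. The centers of the cubes that meet $E$ form an $\varepsilon$-approximation. □

The strong exponential time hypothesis [18] implies that for no $\delta>0$ can the satisfiability of formulas with $k$ variables and $M$ clauses be decided in time $2^{(1-\delta)k}\operatorname{poly}(k,M)$.

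**Theorem 4.8** Consider normalized problems of type $(\ell,q)$ with $\ell+q=3$ whose first $\ell$ criteria are linear. An $\varepsilon$-representation can be computed in time
$$N\cdot\operatorname{poly}(L,K,1/\varepsilon).$$
Under the strong exponential time hypothesis, for no $\delta\in(0,1)$ can a $\frac14$-approximation be computed in time $N^{1-\delta}\operatorname{poly}(L,K)$. This lower bound holds separately for type $(3,0)$ and for type $(2,1)$.

**Proof:** The upper bound follows from Theorems 4.3, 4.4, and 4.5.

For type $(3,0)$, take the criteria $\bar h_0,\bar h_1,\bar o$ on $G_\varphi$ with $T=1$. By Lemma 3.2(a) and (b), the largest value of $y_3$ on $E$ is $1$ if $\varphi$ is satisfiable, and $0$ otherwise. A bicriteria subproblem containing $\bar o$ has at most two extreme points, since $\bar o\in\{0,1\}$ at vertices. So $N<2^{k+1}$ by Lemma 3.2(c).

For type $(2,1)$, take the problem of Theorem 3.5 with the thresholds $1/8$ and $7/8$. Again $N<2^{k+1}$.

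In both cases a $\frac14$-approximation decides $\varphi$, and $L$ is polynomial in $k$ and $M$. □

So for three such criteria, tracing the linear bicriteria subproblems exactly is enough. Under the hypothesis, no algorithm saves a power of $N$ in the worst case, even at accuracy $1/4$.

## 5 Portfolio Optimization

In the Markowitz model without short sales, the feasible set is the simplex $Z_n$. The criteria are the variance $\pi^T\Sigma\pi$ of the portfolio $\pi$, with $\Sigma$ positive definite, and linear functions such as the negative expected return. Models with a second linear criterion are studied in [16]. We normalize so that the largest diagonal entry of $\Sigma$ is $1$ and the linear criteria have coefficients in $[0,1]$. Here $N\le n$, so the remaining issue is conditioning.

**Theorem 5.1**

(a) For a fixed number of linear criteria and a given bound $\kappa$ on the spectral condition number of $\Sigma$, an $\varepsilon$-representation can be computed in time polynomial in $L$, $\kappa$, and $1/\varepsilon$.

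(b) Without a bound on $\kappa$, computing an $\varepsilon$-approximation for the variance and two linear criteria is NP-hard for every fixed $\varepsilon<1/2$.

**Proof:** (a) The problem has type $(p-1,1)$ with $\Lambda=2n$ and $K=2n^2\kappa$. Apply Theorem 4.4.

(b) Fix a rational $\delta>0$ with $4\delta<\frac12-\varepsilon$. Take $G_\varphi$ with $T=1$. Let $\sigma_1,\dots,\sigma_r$ be the slacks of all its defining inequalities, including the bounds, with $\sigma_1=\bar o$. They take values in $[0,1]$ on $G_\varphi$.

Define an affine map $\Phi$ into $\mathbb R^{r+1}$. Its first $r$ coordinates are
$$(1-\delta)\sigma_1,\quad\delta\sigma_2/r,\quad\dots,\quad\delta\sigma_r/r,$$
and its last coordinate makes the sum equal to $1$. Then $\Phi$ is injective, and $\Phi(x)\ge0$ exactly if $x\in G_\varphi$. Hence
$$\Phi(G_\varphi)=\{\pi\in Z_{r+1}\mid B\pi=0\}$$
for a rational matrix $B$. Moreover, there are vectors $b_0,b_1$ with $b_i^T\Phi(x)=h_i(x)$. By linear programming duality, we can add a combination of the rows of $B$ to $b_1$ so that its minimum over the whole simplex is attained at some $\pi^0\in\Phi(G_\varphi)$. All these data are computable in polynomial time.

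For a large number $P$, put
$$f_1(\pi)=b_0^T\pi+P\|B\pi\|_2^2+\delta\|\pi\|_2^2,\qquad f_2(\pi)=b_1^T\pi,\qquad f_3(\pi)=\pi_1.$$
On the simplex, $f_1$ differs by a constant from the positive definite quadratic form
$$P\|B\pi\|_2^2+\delta\Bigl\|\pi+\frac{e^T\pi}{2\delta}\,b_0\Bigr\|_2^2+(e^T\pi)^2.$$
So this is a portfolio problem. Normalizing $f_1$ and $f_2$ does not change its efficient solutions.

Let $\pi$ be efficient for $(f_1,f_2)$. Then $f_1(\pi)\le f_1(\pi^0)$, and so $P\|B\pi\|_2^2\le2\|b_0\|_\infty+\delta$. By (S4), a value of $P$ with polynomial encoding length ensures that every such $\pi$ has a point $\hat x\in G_\varphi$ with
$$|\pi_1-(1-\delta)\bar o(\hat x)|\le\delta,\qquad h_i(\hat x)\le f_{i+1}(\pi)+\delta\quad(i=0,1).\tag{8}$$
In addition, every $x\in G_\varphi$ satisfies
$$f_{i+1}(\Phi(x))\le h_i(x)+\delta\quad(i=0,1).\tag{9}$$

Suppose that $\varphi$ is unsatisfiable. Apply Lemma 3.2(b) to $\hat x$ to obtain $x'$. By (8) and (9),
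$$f_{i+1}(\Phi(x'))\le f_{i+1}(\pi)+2\delta-\bar o(\hat x)\quad(i=0,1).$$
The efficiency of $\pi$ forces $\bar o(\hat x)\le2\delta$, and so $\pi_1\le3\delta$. Every portfolio is matched or improved in the first two criteria by such a $\pi$. Hence $y_3\le3\delta$ on $E$.

Suppose that $a$ satisfies $\varphi$, and let $\pi$ minimize $(1-\lambda_a)f_1+\lambda_af_2$. This minimizer is unique, so it is efficient both for two and for three criteria. Comparing it with $\Phi(x^a)$ and using (8) and (9) gives
$$h_{\lambda_a}(\hat x)\le h_{\lambda_a}(x^a)+2\delta.$$
By Lemma 3.2(a), $\bar o(\hat x)\ge1-2\delta$, and so $\pi_1\ge1-4\delta$.

Thus $\varphi$ is satisfiable exactly if the $\varepsilon$-approximation contains a point with $y_3>1/2$. □

In particular, unless P = NP, neither $N$ nor $K$ can be removed from the running time in Theorem 4.4. Theorem 3.5 shows this for $N$, and Theorem 5.1(b) shows it for $K$.
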